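\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}

\def\E{{\sf E}}
\def\Prob{{\sf P}}
\def\Fcal{\mathcal{F}}
\def\eg{{\em e.g.},~}
\def\ie{{\em i.e.},~}
\newcommand{\ML}{M_{\rm LRU}}
\newcommand{\Ms}{M_{\rm slow}}
\newcommand{\Mf}{M_{\rm fast}}
\newcommand{\Zs}{Z_{\rm slow}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{The Largest Gain from Randomizing a\\
Generalized LRU-MRU Content Cache\\
under Independent Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Upon a miss, a $k$RU cache evicts its $k^{\rm th}$ most recently used object.
The family runs from Most Recently Used (MRU) to Least Recently Used (LRU)
eviction, and under the Independent Reference Model its best member is always
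LRU. We show that this fails, by an unbounded factor, if $k$ is drawn
independently at each miss. For a cache of $B$ equally sized objects and any
fixed $\theta\in(0,1)$, tossing a coin that selects MRU with probability
$\theta$ and LRU otherwise divides the stationary miss rate of LRU by
$(\theta^2/(1+\theta)+o(1))\ln B$ for suitably constructed popularities.
We prove a matching bound for all popularities. We also prove that the largest
gain over all distributions of $k$ and all popularities is
$\frac12\ln B+O((\ln B)^{2/3})$. A small example shows that a coin can beat
LRU already with $B=12$ and $13$ objects.
\end{abstract}

\section{Introduction}

A cache that keeps its objects in order of recency must decide, upon each miss,
which rank to evict. LRU takes the oldest object and MRU the youngest.
The usual setting for comparing such rules is the Independent Reference Model
(IRM), under which King \cite{King71} obtained the invariant distribution of LRU.
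Kesidis \cite{Kesidis17} extended King's formula to $k$RU eviction, which always
takes rank $k$. His numerical study under Zipf popularities placed the hit
probabilities of $k$RU between those of MRU and LRU. It placed Random Eviction
(RE), for which the evicted rank is uniformly distributed, between them as well.

Both $k$RU and RE belong to the family in which the evicted rank is drawn afresh
at each miss from a fixed distribution. So do the rule that evicts the oldest
object of a random sample \cite{PP02} and, once the cache is full, the
LRU-Random rule of \cite{RS15}. The IRM comparisons that we know of within this
family all favor LRU. For $k$RU this follows from Kesidis's formula
(Proposition \ref{prop:kRU} below). RE has the same miss rate as FIFO
\cite{Gelenbe73}, and van den Berg and Gandolfi \cite{BG92} proved that FIFO
never beats LRU; see \cite{Yu12} for a majorization form of the comparison.
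It is thus natural to expect LRU to be optimal in the whole family.

Outside the family, LRU is known to be improvable. It can miss a factor of
order $\ln B$ more often than a policy that knows the popularities, where $B$ is
the cache capacity \cite{FW74}. A recent treatment is \cite{KLNP26}, whose
Theorem 28 uses a flat popularity plateau together with a rare object, as our
examples do. LRU can also be improved by admitting or promoting objects only
with some probability \cite{ST01,GLM16}, or by randomizing the insertion rank
\cite{Qureshi07}. Those options are unavailable here: every queried object goes
to rank $1$, and the evicted rank ignores both the state and the past.

In this paper, we show that LRU is not optimal in the family and determine
asymptotically how far from optimal it can be. Suppose each miss is handled by
MRU with probability $\theta$ and by LRU otherwise. Fix $\theta\in(0,1)$ and
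$\kappa\in(0,1]$, and consider all IRM demands for which two queries coincide
with probability at most $\kappa$. We prove that the supremum of the ratio of
the miss rate of LRU to that of the mixture is
\begin{equation}\label{c-def}
c(\theta,\kappa)\ln B+O((\ln B)^{2/3}),\qquad\mbox{where }
c(\theta,\kappa)=\frac{(1-\theta)\,\theta^2\kappa}{1-\theta^2\kappa}.
\end{equation}
For unrestricted demand, the constant is $c(\theta,1)=\theta^2/(1+\theta)$.
Thus a fair coin can gain a factor of about $\frac16\ln B$ over both of the rules
that it chooses between, an effect reminiscent of Parrondo's paradox \cite{HA99}.
The constant approaches $\frac12$ as $\theta\uparrow1$, although pure MRU never
gains anything. We further prove that no distribution of the evicted rank,
even one tuned to the popularities, gains more than
$\frac12\ln B+O((\ln B)^{2/3})$. The popularities that attain these bounds
are constructed for the purpose and are not Zipf.

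Section \ref{sec:background} gives the model, Section \ref{sec:mix} the
examples, and Section \ref{sec:lower} the lower bounds on the miss rate.
A discussion and a summary follow.

\section{Background}\label{sec:background}

\subsection{Markov model of randomized $k$RU eviction}

There are $N$ objects of equal size, and the cache holds $B$ of them, with
$2\le B<N$. Queries for the objects form independent Poisson processes with
intensities $\lambda_n>0$. We write $\Lambda=\sum_n\lambda_n$,
$p_n=\lambda_n/\Lambda$, and $\lambda(A)=\sum_{n\in A}\lambda_n$ for a set $A$
of objects. The {\em age} $A_n$ of object $n$ is the time since its latest query.
Cached objects are ranked by age, the youngest having rank $1$.

Let $q$ be a probability distribution on $\{1,\dots,B\}$. Every query carries
an independent {\em mark} with distribution $q$. Upon a hit, the mark is ignored.
Upon a miss with mark $k$, the object of rank $k$ is evicted. In both cases the
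queried object takes rank $1$. A point mass at $k$ gives $k$RU, with MRU for
$k=1$ and LRU for $k=B$. The {\em $\theta$-mixture} has $q_1=\theta$ and
$q_B=1-\theta$.

Hits can put the cached objects in any order, and so any one of them can be
replaced. The ranked cache is therefore an irreducible Markov chain. We use its
stationary version on the whole time axis, in which queries and marks after time
$t$ are independent of the history $\Fcal_t$. Let $S(t)$ be the set of cached
objects and let
\[
Z(t)=\Lambda-\lambda(S(t))
\]
be the miss intensity, both taken right-continuous. The {\em rate} of a type of
event is its mean number of occurrences per unit time. The miss rate is
$M_q=\E Z$, so the aggregate hit probability is $1-M_q/\Lambda$. We write
$M_\theta$, $M_{k\rm RU}$ and $\ML$ in the special cases above, and
$h_n=\Prob(n\in S)$ for the hit probability of object $n$.

Three standard facts are used throughout. The state just before a query has the
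stationary distribution (PASTA). The misses and evictions of an object
alternate, so they have equal rates. At a fixed time, the ages are independent
with $A_n\sim\exp(\lambda_n)$, and LRU holds the $B$ youngest objects
(see \eg \cite{FH96}).

\subsection{Deterministic eviction ranks}

The following is a simple consequence of the invariant found in \cite{Kesidis17}.

\begin{proposition}\label{prop:kRU}
Under the IRM, $M_{k\rm RU}$ is nonincreasing in $k$. In particular,
$M_{k\rm RU}\ge\ML$ for all $k$.
\end{proposition}

\begin{proof}
List all objects as $\sigma(1),\dots,\sigma(N)$ by increasing age. Given $\sigma$,
the stationary $k$RU cache consists of $\sigma(1),\dots,\sigma(k)$ and a uniformly
chosen $(B-k)$-subset of the other objects. Indeed, a query for one of the first
$k$ objects leaves that subset alone. After any other query, the former
$\sigma(k)$ takes over the cached or uncached status of the queried object, which
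preserves uniformity. Hence
\[
M_{k\rm RU}=(N-B)\cdot\frac1{N-k}\sum_{j=k+1}^N\E\lambda_{\sigma(j)}.
\]
The order $\sigma$ has probability
$\prod_j\big(\lambda_{\sigma(j)}/\sum_{i\ge j}\lambda_{\sigma(i)}\big)$.
Swapping two adjacent objects so that the more popular comes first cannot reduce
this product. So $\E\lambda_{\sigma(j)}$ is nonincreasing in $j$, and its
average over $j>k$ is nonincreasing in $k$.
\end{proof}

\section{Mixing LRU and MRU eviction}\label{sec:mix}

Suppose that a miss on a rarely queried object evicts a very popular one by MRU.
The popular object is likely to be queried next, and a second MRU decision then
evicts the newcomer. The cache is back where it started, having refused the
newcomer at the cost of one extra miss. Both examples rest on this observation.

\subsection{One dominant object}

By {\em LRU with admission probability $a$}, we mean LRU modified so that a missed
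object is inserted only with probability $a$, the state being otherwise left
unchanged. This is the $q$-LRU policy of \cite{GLM16}.

\begin{proposition}\label{prop:dominant}
Fix $\theta\in[0,1)$ and a positive probability vector $(p'_2,\dots,p'_N)$.
Let $p_1=1-\varepsilon$ and $p_n=\varepsilon p'_n$ for $n\ge2$. Let $\mu$ and
$h'_n$ be the stationary miss and hit probabilities of LRU with admission
probability $a=1-\theta^2$, capacity $B-1$ and popularities $p'$. Then, under the
$\theta$-mixture, as $\varepsilon\to0$,
\[
\frac{M_\theta}{\varepsilon\Lambda}\to(1+\theta)\mu,\qquad h_1\to1,\qquad
h_n\to h'_n\quad(n\ge2).
\]
\end{proposition}

\begin{proof}
Observe the list in ranks $2,\dots,B$ just after each query for object $1$.
Between two observations there is no other query with probability
$1-\varepsilon$, and exactly one with probability $\varepsilon(1-\varepsilon)$.
Longer cycles contribute $O(\varepsilon^2)$ both to the transition probabilities
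and to the mean number of misses.

Consider a cycle with exactly one other query, for object $n$. If $n$ is cached,
it moves to the head of the list and there is no miss. If it is not, then the
cycle has two misses when the first mark is $1$, and one miss otherwise. The list
is unchanged when both marks are $1$. In the remaining cases, $n$ joins the head
of the list and the last entry leaves.

The observed chain thus has transition matrix
$I+\varepsilon(\Pi-I)+O(\varepsilon^2)$, where $\Pi$ is the irreducible matrix of
LRU with admission probability $a$. Its invariant $\pi_\varepsilon$ satisfies
$\pi_\varepsilon(\Pi-I)=O(\varepsilon)$ and so converges to the invariant of
$\Pi$. A cycle has $1/(1-\varepsilon)$ queries and
$\varepsilon(1+\theta)\mu+o(\varepsilon)$ misses on average, which gives the
first limit. The others follow because object $1$ has rank $1$ with probability
$1-\varepsilon$.
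\end{proof}

\begin{corollary}\label{cor:small}
Let $N=B+1$. For every $B\ge12$, there are popularities and a $\theta\in(0,1)$
with $M_\theta<\ML$. For every $B\ge3$ and $\theta\in(0,1)$, there are
popularities for which the range $\max_nh_n-\min_nh_n$ is larger under the
$\theta$-mixture than under LRU.
\end{corollary}

\begin{proof}
Take $p'$ proportional to $(1,\dots,1,\rho)$, and use these weights as query
intensities for the cache of capacity $B-1$. The rare object stays uncached for
a mean time $1/(a\rho)$, during which it causes $1/a$ misses on average.
While it is cached, misses occur at intensity $1$. It enters with $j=B-2$ objects
below it. Then $j$ decreases at intensity $j+a$ until the object leaves, which
it does from $j=0$ at intensity $a$. Its own queries can be neglected during
this time as $\rho\to0$. So its mean sojourn tends to $f(a)/a$, where
\[
f(a)=\sum_{j=0}^{B-2}\frac a{j+a}.
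\]
Consequently its hit probability is asymptotic to $\rho f(a)$, the other hit
probabilities tend to $1$, and the miss rate is asymptotic to $\rho(1+f(a))$.
Since LRU is the case $\theta=0$, Proposition \ref{prop:dominant} gives
\[
\lim_{\rho\to0}\lim_{\varepsilon\to0}\frac{\ML}{M_\theta}
=\frac{1+f(1)}{(1+\theta)(1+f(1-\theta^2))}.
\]
As $\theta\uparrow1$, this tends to $\frac14(1+\sum_{j=1}^{B-1}1/j)$, which exceeds
$1$ for $B\ge12$. For the second claim, the range is $1-\rho f(a)+o(\rho)$ after
letting $\varepsilon\to0$, and $f$ is strictly increasing when $B\ge3$.
\end{proof}

\subsection{A logarithmic gain}

From now on, $\ell=\ln B$ and $B$ is larger than some absolute constant.
All constants in $O(\cdot)$ terms are absolute. Recall $c(\theta,\kappa)$ from
(\ref{c-def}).

\begin{theorem}\label{thm:example}
Let $0<\theta\le1-1/\ell$ and $1/\ell\le\kappa\le1$. There is an IRM demand with
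$N\le B^2+B$ and $\sum_np_n^2\le\kappa$ for which
\[
\frac{\ML}{M_\theta}\ \ge\ c(\theta,\kappa)\,\ell-O(\ell^{1/2}).
\]
\end{theorem}

\begin{proof}
Put
\[
\beta=\sqrt{\kappa-2/B},\quad a=1-\theta^2\beta^2,\quad
b=\lceil a\ell^3+\ell^{5/2}\rceil,\quad W=B-1-b.
\]
The objects are as follows:
\begin{itemize}
\item $W$ {\em warm} objects, each of intensity $1$;
\item $B^2$ {\em cold} objects, each of intensity $\ell^2/B^2$;
\item object $1$, with its intensity chosen so that $p_1=\beta$.
\end{itemize}
Then $\Lambda=(W+\ell^2)/(1-\beta)$ lies in $[B/2,2B^2]$, and
$\sum_np_n^2\le\beta^2+1/\Lambda\le\kappa$. Note that $a\ge1-\theta\ge1/\ell$.

\smallskip\noindent{\em Miss rate of the mixture.}
Call a cold query {\em framed} if the queries just before and just after it are
for object $1$, and both it and the next query have mark $1$. Call it
{\em refused} if it is framed and is a miss. A refused query evicts object $1$,
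and the cold object is itself evicted from rank $1$ by the next query.

Cold queries that are not framed have rate $a\ell^2$. The cached cold objects
always have total intensity at most $\ell^2/B$. So cold queries that are not
refused have rate at most $a\ell^2+\ell^2/B$.

Evictions from rank $B$ have rate $(1-\theta)M_\theta$. Let
$T=\lceil\Lambda\ell\rceil$. Each such eviction is of one of three types.

(i) The evicted object is cold. Its latest query was then not refused. This type
has rate at most $a\ell^2+\ell^2/B$.

(ii) The evicted object is not cold and is absent from the preceding $T$ queries.
Its latest query was then followed by $T$ queries for other objects. This type
has rate at most
\[
\sum_{n\ {\rm not\ cold}}\lambda_n(1-p_n)^T\le We^{-\ell}
+\lambda_1e^{-\lambda_1\ell}\le2.
\]

(iii) The evicted object is not cold and appears among the preceding $T$ queries.
Then so do all $B$ cached objects, at least $b$ of which are cold. None of their
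latest queries was refused. So these $T$ queries include at least $b$ cold queries
that are hits or are not framed.

To bound the probability of this, split the unframed cold queries according to
their index modulo $3$. This gives three binomial counts. The number of cold hits
is dominated by a fourth binomial, with parameters $T$ and $\ell^2/(B\Lambda)$.
The four means add up to at most $a\ell^3+1$, so one of the counts must exceed
its binomial mean by $\ell^{5/2}/5$. By Bernstein's inequality, this has
probability at most $4e^{-\ell^2/60}$. Type (iii) therefore has rate at most
$4\Lambda e^{-\ell^2/60}=o(1)$.

Adding the three bounds gives
\begin{equation}\label{mix-upper}
(1-\theta)M_\theta\le a\ell^2+3.
\end{equation}

\smallskip\noindent{\em Miss rate of LRU.}
Let $t=\ell-4\ln\ell$. Let $X$ count the warm objects of age greater than $t$, and
let $J$ count the cold objects of age at most $t$. Both are binomial, with
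\[
\ell^4/2\le\E X\le\ell^4,\qquad \E J=\ell^3-O(\ell^2\ln\ell).
\]
If at least $B$ objects have age at most $t$, then at least $X$ warm objects are
uncached. Otherwise the cache contains the $J$ cold objects, and at least
$W-(B-J)=J-b-1$ warm objects are uncached. Since $\E J\le\E X$, the mean of
$(J-X)^+$ is at most the sum of the two standard deviations, which is
$O(\ell^2)$. Hence
\begin{equation}\label{lru-lower}
\ML\ge\E\min\{X,J-b-1\}\ge(1-a)\ell^3-O(\ell^{5/2}).
\end{equation}

Now divide (\ref{lru-lower}) by (\ref{mix-upper}), using $a\ell^2\ge\ell$ and
$(1-\theta)/a\le1$:
\[
\frac{\ML}{M_\theta}\ge\frac{(1-\theta)(1-a)}a\,\ell-O(\ell^{1/2}).
\]
The coefficient of $\ell$ is $c(\theta,\beta^2)=c(\theta,\kappa)-O(\ell/B)$.
\end{proof}

\section{Lower bounds on the miss rate}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $N>B$ and every IRM demand, the following hold.
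\begin{itemize}
\item[(a)] For every distribution $q$ of the evicted rank,
\[
\ML\le\big(\tfrac12\ell+O(\ell^{2/3})\big)M_q.
\]
\item[(b)] If $0\le\theta\le1-1/\ell$ and $\sum_np_n^2\le\kappa\le1$, then
\[
\ML\le\big(c(\theta,\kappa)\,\ell+O(\ell^{2/3})\big)M_\theta.
\]
\end{itemize}
\end{theorem}

The proof has two parts. First we show that, to leading order, a policy gains on
LRU only by evicting unpopular objects early, and that each such eviction saves
at most about $\ell$ misses. Then we show that nearly all of these evictions
are triggered by misses on popular objects. Each one thus accounts for two misses.
Throughout, $q$ is fixed and $M=M_q$.

\subsection{Choice of time scale}

Call the $B$ most popular objects the {\em head}, breaking ties arbitrarily, and
the rest the {\em tail}. Let $\eta$ be the total intensity of the tail.
Since $Z\ge\eta$, we have $M\ge\eta$. Put
\[
\delta=\ell^{-1/3},\qquad\Phi=e^{2/\delta},\qquad Q=\Phi^3,\qquad
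G(t)=\sum_{n\in{\rm head}}e^{-\lambda_nt}.
\]
As $G(0)=B>Q$, the equation $G(t)=Q(1+\eta t)$ has a unique positive root.
Theorem \ref{thm:lower} is unaffected by multiplying all intensities by a constant,
so we take this root as the unit of time:
\begin{equation}\label{scale}
G(1)=Q\nu,\qquad\mbox{where }\nu=1+\eta.
\end{equation}

Call a time interval of length $t$ {\em crowded} if more than $B-G(t)/2$ distinct
objects are queried in it.

\begin{lemma}\label{lem:crowded}
If $G(t)\ge g(1+\eta t)$ with $g\ge4$, then a given interval of length $t$ is
crowded with probability at most $32/g$. The same bound holds conditionally on
any one specified object being queried in the interval.
\end{lemma}

\begin{proof}
The number $D$ of distinct objects queried is a sum of independent indicators.
Its mean is at most $B-G(t)+\eta t$, and its variance is at most
$G(t)+\eta t\le2G(t)$. Under the conditioning, the count is stochastically at most
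$D+1$. The inequality $D+1>B-G(t)/2$ requires $D-\E D>G(t)/4$. By Chebyshev's
inequality, this has probability at most $32/G(t)\le32/g$.
\end{proof}

Call object $n$ {\em slow} if $\lambda_n\le1/\delta$ and {\em fast} otherwise,
and split the miss rate accordingly as $M=\Ms+\Mf$. An {\em early eviction} is
the eviction of a slow object whose age is at most $1$. Let $Y$ be the rate of
early evictions.

\subsection{Reduction to early evictions}

\begin{lemma}\label{lem:reduce}
We have
\begin{equation}\label{reduce}
\ML\le\ell\,Y+O(\ell^{2/3})M.
\end{equation}
Moreover, $\ML=O(\ell^{2/3})M$ unless
\begin{equation}\label{steep}
G(1+\delta)<2\ell\nu.
\end{equation}
\end{lemma}

\begin{proof}
Run LRU on the same queries, and consider a fixed time. Let $L$ be the LRU cache,
$U$ the set of head objects outside $L$, and $\tau$ the smallest age outside $L$.
Then
\begin{equation}\label{split}
\ML\le\eta+\E\lambda(U).
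\end{equation}
The size $|U|$ equals the number of tail objects in $L$. For a tail object $d$,
let $\tau_d$ be the $B^{\rm th}$ smallest age among the other objects. Then
$d\in L$ exactly when $A_d<\tau_d$, and in that case $\tau=\tau_d$. Given the other
ages, this event has probability at most $\lambda_d\tau_d$. Summing over $d$ shows
that, for any nonnegative function $V$ of the head ages,
\begin{equation}\label{charge}
\E\big[V|U|/\tau\big]\le\eta\,\E V.
\end{equation}
If $\tau_d\le t$, then the last $t$ time units are crowded. So the same argument
and Lemma \ref{lem:crowded} give
\begin{equation}\label{charge2}
\E\big[|U|/\tau;\ \tau\le t\big]\le32\eta/g
\qquad\mbox{if }G(t)\ge g(1+\eta t),\ g\ge4.
\end{equation}
We use the two random variables
\[
V_0=\sum_{n\in{\rm head}}(\lambda_nA_n-\ell)^+,\qquad
V_1=\sum_{n\in{\rm head}}(\lambda_n(A_n-1)-\ln Q)^+ .
\]
Their means are $\E V_0=Be^{-\ell}=1$ and $\E V_1=G(1)/Q=\nu$. Every $n\in U$ has
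$A_n\ge\tau$, and so
\begin{equation}\label{rate-bound}
\lambda_n\le(\ell+V_0)/\tau\qquad(n\in U).
\end{equation}

\smallskip\noindent{\em Small $\tau$.}
By (\ref{charge})--(\ref{rate-bound}), under the condition in (\ref{charge2}),
\begin{equation}\label{small-tau}
\E[\lambda(U);\ \tau\le t]\le\eta(1+32\ell/g).
\end{equation}
By (\ref{scale}), we may take $t=1$ and $g=Q$, and the bound is then $O(\eta)$.

\smallskip\noindent{\em Large $\tau$.}
If $\tau>1+\delta$, then $A_n-1\ge\tau-1\ge\delta\tau/2$ for $n\in U$. Hence
\[
\lambda(U)\le\frac2\delta\cdot
\frac{|U|\ln Q+V_1{\bf 1}\{U\ne\emptyset\}}\tau .
\]
The mean of $V_1{\bf 1}\{U\ne\emptyset,\tau>1\}/\tau$ is at most $\nu$, and by
(\ref{charge}) it is also at most $\eta\nu$. It is therefore at most $2\eta$, and
\begin{equation}\label{large-tau}
\E[\lambda(U);\ \tau>1+\delta]\le\frac2\delta(\ln Q+2)\eta=O(\ell^{2/3})\eta.
\end{equation}
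If (\ref{steep}) fails, then (\ref{small-tau}) also applies with $t=1+\delta$ and
$g=\ell$. Together with (\ref{split}) and (\ref{large-tau}), this proves the second
assertion of the lemma.

\smallskip\noindent{\em Intermediate $\tau$.}
Suppose $1<\tau\le1+\delta$. By (\ref{rate-bound}),
\[
\lambda(U)\le Z+\lambda(U\cap S)\le Z+\ell\,|S\setminus L|+V_0|U|/\tau.
\]
Also $|S\setminus L|=|L\setminus S|$, and each object of $L\setminus S$ is outside
$S$ with age at most $1+\delta$. We bound the mean number of objects in that
condition.

Fast objects contribute at most
$\sum_{n\ {\rm fast}}\delta\lambda_n\Prob(n\notin S)=\delta\Mf$.
A slow object remains in that condition for at most $1+\delta$ time units after
an early eviction, and for at most $\delta$ after any other eviction. By Little's
formula, slow objects contribute at most $Y+\delta\Ms$. Thus
\[
\E[\lambda(U);\ 1<\tau\le1+\delta]\le M+\ell(Y+\delta M)+\eta.
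\]
Adding the three ranges of $\tau$ and using $\eta\le M$ gives (\ref{reduce}).
\end{proof}

\subsection{Counting early evictions}

By Lemma \ref{lem:reduce}, we may assume (\ref{steep}) in the rest of the proof.
Each slow head object contributes at least $e^{-1-1/\delta}$ to $G(1+\delta)$.
So there are at most $2\ell\nu e^{1+1/\delta}\le\Phi\nu$ of them, and the total
intensity $\gamma$ of all slow objects satisfies
\begin{equation}\label{gamma}
\gamma\le\eta+2\ell\nu e^{1+1/\delta}/\delta\le\Phi\nu.
\end{equation}
Put $R=Q\nu/8$. An uncrowded unit interval leaves at least $Q\nu/2$ head objects
unqueried. At least $Q\nu/4$ of these are fast, and so
\begin{equation}\label{unqueried}
\parbox{0.8\textwidth}{the fast objects not queried in an uncrowded unit interval
have total intensity at least $2R$.}
\end{equation}
Such an interval has positive probability, so $\Lambda\ge2R$. In particular,
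$\gamma/\Lambda\le1/\Phi$.

If an object is evicted early and its latest query was at time $s$, we call
$(s,s+1]$ the {\em window} of the eviction. Distinct early evictions correspond to
distinct slow queries.

\begin{lemma}\label{lem:trigger}
Under (\ref{steep}), each of the following has rate $O(M/\Phi)$:
\begin{itemize}
\item[(a)] early evictions whose window is crowded;
\item[(b)] early evictions triggered by a miss on a slow object.
\end{itemize}
\end{lemma}

\begin{proof}
Give a slow query at time $s$ the weight $w(s)=\min\{1,Z(s)\}$, and let $\Gamma$ be
the mean total weight per unit time. Clearly $\Gamma\le\gamma$. Misses contribute
at most $M$ to $\Gamma$. Hits leave $Z$ unchanged, so by PASTA they contribute at
most $\gamma M$. Use the bound $\gamma$ when $\eta\ge1$ and the bound $(1+\gamma)M$
when $\eta<1$. By (\ref{gamma}) and $\eta\le M$, in either case
\begin{equation}\label{Gamma}
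\Gamma\le3\Phi M.
\end{equation}

(a) The interval $(s,s+1]$ contains a miss only if some object outside $S(s)$ is
queried in it. Given $\Fcal_s$, this has probability at most $w(s)$. By Lemma
\ref{lem:crowded} and a union bound over those objects, the probability that the
interval contains a miss and is also crowded is at most $32w(s)/Q$. The rate in (a)
is therefore at most $32\Gamma/Q=O(M/\Phi)$.

(b) Slow misses at times $t$ with $Z(t-)\ge R$ have rate at most
\[
\gamma\,\Prob(Z\ge R)\le\gamma M/R=O(M/\Phi).
\]
By this and (a), it remains to count evictions at times $t$ with $Z(t-)<R$ whose
window is uncrowded. For these, (\ref{unqueried}) shows that the cached objects
ranked below the evicted one have total intensity at least $R$.

Fix a query at time $s$ for a slow object $m$. Let $I_k$ be the set of
$t\in(s,s+1]$ such that, just before $t$,
\begin{itemize}
\item $m$ has not been queried again and is cached at rank $k$, and
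\item the cached objects below $m$ have total intensity at least $R$.
\end{itemize}
A query for one of those lower objects moves $m$ to rank $k+1$. The rank of $m$
cannot decrease until $m$ is queried again, so at most one such query occurs during
$I_k$. These queries have intensity at least $R$ on $I_k$. Hence, for every stopping
time $u\ge s$,
\begin{equation}\label{visit}
\E\big[\,|I_k\cap(u,\infty)|\ \big|\ \Fcal_u\big]\le1/R,
\end{equation}
where $|\cdot|$ denotes length.

Let $\Zs$ be the total intensity of the uncached slow objects. Marks are
independent of the state. So, given $\Fcal_s$, the probability that $m$ is evicted
by a slow miss at a time in $\bigcup_kI_k$ is
\begin{equation}\label{evict-prob}
\sum_{k=1}^Bq_k\,\E\Big[\int_{I_k}\Zs(t-)\,dt\ \Big|\ \Fcal_s\Big].
\end{equation}
Let $u$ be the time of the first miss after $s$. For $t\le u$,
\[
\Zs(t-)\le\min\{\gamma,Z(s)\}\le\Phi\nu\,w(s).
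\]
For $t>u$, we have $\Zs(t-)\le\Phi\nu$, while
$\Prob(u\le s+1\mid\Fcal_s)\le w(s)$. Applying (\ref{visit}) at $s$ and at $u$
bounds (\ref{evict-prob}) by
\[
2\Phi\nu\,w(s)/R=16\,w(s)/\Phi^2.
\]
Summing over slow queries and using (\ref{Gamma}) gives a rate of at most
$48M/\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Slow objects are evicted at rate $\Ms$, so $Y\le\Ms$. By Lemma
\ref{lem:trigger}(b), $Y\le\Mf+O(M/\Phi)$. Averaging the two bounds gives
$Y\le M/2+O(M/\Phi)$. Substitute this into (\ref{reduce}).

(b) Let $Y_1$ be the rate at which slow objects are evicted from rank $1$. An early
eviction from rank $B$ has a crowded window, since the other $B-1$ cached objects
were all queried in it. So Lemma \ref{lem:trigger}(a) gives
\begin{equation}\label{Y-Y1}
Y\le Y_1+O(M/\Phi).
\end{equation}
An eviction counted by $Y_1$ arises from a query for a slow object $m$, followed
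directly by a miss with mark $1$ on some object $n$. Either $n$ was already
uncached before the query for $m$, or that query was a miss that evicted $n$.
We consider three cases.

(i) Object $n$ was already uncached. This case has rate at most
$\gamma M/\Lambda\le M/\Phi$.

(ii) Object $n$ was evicted from rank $B$. Objects with $p_n\le B^{-1/2}$ account
for a rate of at most $B^{-1/2}M$, as $n$ must be queried directly after its
eviction. There are at most $B^{1/2}$ other objects. For one of them, consider the
block of $B$ queries ending with the miss on $m$. None of these is for $n$, and at
least one is for an object that was uncached when the block began. A union bound
over $n$ and the position of that query gives a rate of at most
\[
B^{3/2}(1-B^{-1/2})^{B-1}M.
\]
So this case has rate $O(B^{-1/2}M)=O(M/\Phi)$.

(iii) Object $n$ was evicted from rank $1$. There are then three consecutive
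queries for $n,m,n$, the last two having mark $1$. Triples beginning with a miss
have rate at most $M\gamma/\Lambda\le M/\Phi$. In the other triples, $m$ was
uncached before the first query. These have rate at most
$\theta^2\sum_np_n^2\,\E\Zs\le\theta^2\kappa\Ms$.

Together, the cases give $Y_1\le\theta^2\kappa\Ms+O(M/\Phi)$. Every eviction not
from rank $1$ is from rank $B$, so $\Ms\le Y_1+(1-\theta)M$. Therefore
\[
(1-\theta^2\kappa)Y_1\le(1-\theta)\theta^2\kappa M+O(M/\Phi).
\]
Since $1-\theta^2\kappa\ge1/\ell$, we get
$Y_1\le c(\theta,\kappa)M+O(\ell M/\Phi)$. Combine this with (\ref{Y-Y1}) and
(\ref{reduce}), noting that $\ell^2/\Phi\to0$.
\end{proof}

\begin{corollary}\label{cor:sharp}
As $B\to\infty$, with suprema taken over all $N>B$ and all IRM demands,
\[
\sup_{N,\lambda,q}\frac{\ML}{M_q}=\tfrac12\ln B+O((\ln B)^{2/3}),
\]
and, for fixed $\theta\in(0,1)$ and $\kappa\in(0,1]$,
\[
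\sup_{N,\lambda:\ \sum_np_n^2\le\kappa}\frac{\ML}{M_\theta}
=c(\theta,\kappa)\ln B+O((\ln B)^{2/3}).
\]
Both statements remain true with $\ML$ replaced by $\min_kM_{k\rm RU}$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:example} and \ref{thm:lower}. For the first statement,
apply Theorem \ref{thm:example} with $\kappa=1$ and $\theta=1-1/\ell$, for which
$c(\theta,1)=\frac12-O(1/\ell)$. The last statement follows from
Proposition \ref{prop:kRU}.
\end{proof}

\section{Discussion: The price of evicting blindly}

A static cache holding the head has miss rate $\eta$. Inequalities
(\ref{split}), (\ref{charge}) and (\ref{rate-bound}) give $\ML\le(\ell+2)\eta$.
By (\ref{lru-lower}) with $\kappa=1$ and $\theta=1-1/\ell$, this is asymptotically
attained. So the largest factor that knowledge of the popularities can gain over
LRU is $(1+o(1))\ln B$, in line with \cite{FW74}. The largest factor that a
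randomly chosen rank can gain is half of that. Lemma \ref{lem:trigger} identifies
the loss: to get rid of an unpopular object promptly, the cache must almost always
also miss a popular one.

The mixture needs queries to repeat often in order to obtain a gain of this order.
Since $c(\theta,\kappa)\le\kappa$, a fixed coin gains only $o(\ln B)$ when
$\sum_np_n^2\to0$. This covers Zipf popularities with exponent at most $1$ and
$N\to\infty$. We have not determined whether any distribution of the evicted
rank beats LRU under Zipf popularities, nor whether $12$ is the smallest capacity
at which LRU can be beaten. We also leave open the opposite comparison, \ie
whether MRU always has the largest miss rate in the family.

\section{Summary}

Under the IRM, LRU is the best deterministic $k$RU policy, but it is not the best
policy once $k$ is drawn independently at each miss. A coin toss between MRU and LRU
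can act as an admission filter. For suitable popularities it beats LRU at every
capacity $B\ge12$. For a fixed MRU probability $\theta\in(0,1)$, its largest gain
is $(\theta^2/(1+\theta)+o(1))\ln B$. The largest gain of any distribution of the
evicted rank is $(\frac12+o(1))\ln B$, and a coin heavily biased toward MRU
attains it.

\begin{thebibliography}{99}

\bibitem{King71}
W.~F. King III, ``Analysis of demand paging algorithms,'' in
{\em Proc. IFIP Congress}, 1971, pp. 485--490.

\bibitem{Kesidis17}
G.~Kesidis, ``Stationary distribution of a generalized LRU-MRU content cache,''
arXiv:1704.04849, 2017.

\bibitem{PP02}
K.~Psounis and B.~Prabhakar, ``Efficient randomized web-cache replacement schemes
using samples from past eviction times,'' {\em IEEE/ACM Trans. Networking},
vol.~10, no.~4, 2002.

\bibitem{RS15}
J.~Reineke and A.~Salinger, ``On the smoothness of paging algorithms,''
arXiv:1510.03362, 2015.

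\bibitem{Gelenbe73}
E.~Gelenbe, ``A unified approach to the evaluation of a class of replacement
algorithms,'' {\em IEEE Trans. Computers}, vol.~C-22, no.~6, 1973.

\bibitem{BG92}
J.~van den Berg and A.~Gandolfi, ``LRU is better than FIFO under the independent
reference model,'' {\em J. Applied Probability}, vol.~29, no.~1, 1992.

\bibitem{Yu12}
Y.~Yu, ``On the inclusion probabilities in some unequal probability sampling plans
without replacement,'' {\em Bernoulli}, vol.~18, no.~1, 2012.

\bibitem{FW74}
P.~A. Franaszek and T.~J. Wagner, ``Some distribution-free aspects of paging
algorithm performance,'' {\em J. ACM}, vol.~21, no.~1, 1974.

\bibitem{KLNP26}
R.~Kumar, R.~Levin, J.~Naor, and D.~Panigrahi, ``Stochastic caching via subset
entropy,'' in {\em Proc. APPROX}, 2026; arXiv:2607.03947.

\bibitem{ST01}
D.~Starobinski and D.~Tse, ``Probabilistic methods for web caching,''
{\em Performance Evaluation}, vol.~46, 2001.

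\bibitem{GLM16}
M.~Garetto, E.~Leonardi, and V.~Martina, ``A unified approach to the performance
analysis of caching systems,'' {\em ACM TOMPECS}, vol.~1, no.~3, 2016;
arXiv:1307.6702.

\bibitem{Qureshi07}
M.~K. Qureshi, A.~Jaleel, Y.~N. Patt, S.~C. Steely, and J.~Emer, ``Adaptive
insertion policies for high performance caching,'' in {\em Proc. ISCA}, 2007.

\bibitem{HA99}
G.~P. Harmer and D.~Abbott, ``Losing strategies can win by Parrondo's paradox,''
{\em Nature}, vol.~402, p.~864, 1999.

\bibitem{FH96}
J.~A. Fill and L.~Holst, ``On the distribution of search cost for the move-to-front
rule,'' {\em Random Structures \& Algorithms}, vol.~8, no.~3, pp. 179--186, 1996.

\end{thebibliography}

\end{document}
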